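# Streaming PCA under Drift Needs Many Windows: Minimax Rates for General Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the top-$k$ principal subspace from a stream whose covariance moves by at most $\Gamma$ per step. For spiked covariances with isotropic noise, Bienstock, Jeong, Shukla and Yun showed that the noisy power method with one tuned block size is optimal up to logarithms. We determine the minimax error for general spectra, under the analogues of their conditioning and noise assumptions. The error is the classical PCA variance with a different sample size for each eigendirection. A polynomial-time estimator attains it within a constant factor once it is below a threshold subpolynomial in the relative gap.

The algorithmic conclusion of the isotropic case fails in general. On some spectra with three distinct eigenvalues, the minimax error is polynomially small in the dimension $p$. Yet PCA with any fixed nonnegative time weights has constant error, and every streaming algorithm with $p^{1.99}$ bits has worst-case error tending to one.

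## 1 Introduction

Streaming algorithms for principal component analysis (PCA), such as the noisy power method [2] and Oja's algorithm [3], recover a $k$-dimensional subspace of $\mathbb R^p$ while storing $O(pk)$ numbers. If the covariance drifts, they must also discard old observations. The usual design question is how fast to do so.

Bienstock et al. [1] answered this question for covariances $A_tA_t^\top+\sigma^2I$ with $A_t$ of rank $k$. Let $\delta$ be the spectral gap and $\mathcal V=p\sigma^2(\sigma^2+\delta)$. They showed that the error stops decreasing at about $(\Gamma\mathcal V)^{1/3}/\delta$, and that the noisy power method reaches this level with blocks of size about $(\mathcal V/\Gamma^2)^{1/3}$.

In their model every discarded eigenvalue lies at the same distance from the signal. This excludes even a factor model with $k+1$ factors, and their conclusion points to effective-rank conditions as a next step. We ask what drift costs for a general spectrum, and whether one forgetting rate and linear memory still suffice.

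We observe
$$x_t=\Sigma_t^{1/2}z_t\in\mathbb R^p,\qquad t=1,\dots,T. \tag{1}$$
The path $(\Sigma_t)$ is deterministic. All entries $z_{t,i}$ are independent, with mean zero, variance one and sub-Gaussian norm at most a fixed $\kappa\ge2$. The target is the projector onto the top $k$ eigenvectors of $\Sigma_T$. Our contributions are as follows.

1. (Lower bound; Section 4) For every spectrum, the minimax error is at least $\min\{1,\epsilon\}/48$, where $\epsilon$ is the explicit quantity (3) (Theorem 1). On long streams, drift replaces the inverse squared gaps of classical PCA by essentially inverse *cubed* gaps.
2. (Algorithm analysis; Section 5) A one-pass estimator that combines many window lengths has error $O(\epsilon)$, with no logarithmic or dimensional loss (Theorem 4).
3. (Separations; Section 6) Time-weighted PCA, and all algorithms with polynomially subquadratic memory, can fail where the minimax error vanishes polynomially (Theorem 5).

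**Notation.** We write $\|\cdot\|$ for the operator or Euclidean norm, and $\|Z\|_{L^{40}}=(\mathbb E\|Z\|^{40})^{1/40}$. For symmetric $S$, the eigenvalues $\lambda_j(S)$ are in decreasing order, and $\operatorname{mid}(S)=(\lambda_k(S)+\lambda_{k+1}(S))/2$. The projectors onto its top $k$ eigenvectors and onto its positive eigenspace are $P_{\le k}(S)$ and $P_+(S)$. Constants $C$ depend only on $\kappa$ and on the parameter $\mu$ of Definition 1. Division by $\Gamma=0$ gives $+\infty$.

## 2 Related work

**Drifting covariances.** The closest work is [1], whose drift constraint and loss we adopt. Kernel-weighted PCA is a standard tool for time-varying models [5, 6]. Luo et al. [7] bound the dynamic regret of Oja's algorithm against slowly moving projectors. We know of no earlier minimax characterization under drift in terms of the whole spectrum.

**General spectra without drift.** Cai, Ma and Wu [8] give minimax rates for spiked models. Wahl [9] proves Hilbert–Schmidt lower bounds for arbitrary eigenvalues. Upper bounds for ordinary PCA use the effective rank [10] or relative gaps [11]. At $\Gamma=0$, our rate is an operator-norm counterpart of these results.

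**Memory.** Without drift, Oja's algorithm matches the matrix Bernstein rate in linear memory [4]. Price and Xun [12] prove quadratic memory lower bounds for adversarial streams, and [13, 14] prove memory–sample tradeoffs for planted problems. Like [12], we use a variant of the indexing problem. Our bound holds for independent Gaussian observations, however long the stream is.

**Techniques.** The lower bound uses Assouad's method [15]. Our product estimator adapts the hyperbolic truncation used in sparse grids [16] and in higher-order influence functions [17]. Eliminating spectral scales one at a time is the idea of Feshbach–Schur renormalization [18]. Measuring errors by congruence comes from relative perturbation theory [19].

## 3 Mathematical framework

Fix a reference spectrum $\lambda_1\ge\dots\ge\lambda_p>0$ with $\delta=\lambda_k-\lambda_{k+1}>0$. Give each index a gap and a variance:
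$$(g_j,v_j)=\begin{cases}(\lambda_j-\lambda_{k+1},\ \lambda_j\lambda_{k+1}),&j\le k,\\ (\lambda_k-\lambda_j,\ \lambda_k\lambda_j),&j>k.\end{cases}$$
Let $g_j(\Sigma)$ denote the same gaps computed from the eigenvalues of $\Sigma$.

**Definition 1.** Let $\Gamma\ge0$ and $\mu\ge\lambda_1/\lambda_k$. The uncertainty set $\mathrm{Tu}(\lambda,\Gamma)$ consists of the covariance paths that satisfy, for all $t$ and $j$,
$$\|\Sigma_t-\Sigma_{t-1}\|\le\Gamma,\quad \|\Sigma_t\|\le\mu\lambda_k,\quad \operatorname{tr}\Sigma_t\le\mu\sum_i\lambda_i,\quad g_j(\Sigma_T)\ge g_j .$$

The set contains every path with spectrum $\lambda$ and drift at most $\Gamma$. Gaps are required only at time $T$.

**Definition 2.** The risk of a rank-$k$ projector $\hat P$ computed from the stream is the supremum of $\mathbb E\|\hat P-P_{\le k}(\Sigma_T)\|$ over $\mathrm{Tu}(\lambda,\Gamma)$ and over the noise laws in (1). The minimax error $\mathcal R^*$ is the infimum of the risk over all estimators.

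**Definition 3.** Put
$$\mathcal V(s)=\sum_{j:\,g_j\le s}v_j,\qquad B(s)=\min\Big\{T,\ \max\big\{1,(\mathcal V(s)/\Gamma^2)^{1/3}\big\}\Big\},\qquad B_j=B(g_j), \tag{2}$$
and define the rate $\epsilon$ by
$$\boxed{\ \epsilon^2=\sum_{j=1}^p\frac{v_j}{g_j^2\,B_j}\ } \tag{3}$$

Thus direction $j$ has its own window $B_j$. Directions close to the cut between $\lambda_k$ and $\lambda_{k+1}$ have the *shortest* windows.

If $\lambda$ takes the two values $\delta+\sigma^2$ and $\sigma^2$, all windows coincide. Then (2) and (3) give the block size and rate of [1], and $\mathrm{Tu}(\lambda,\Gamma)$ contains their uncertainty set.

When $1<B_j<T$ for all $j$,
$$(\Gamma H)^{1/3}\le\epsilon\le C(\Gamma H)^{1/3}\log^{1/6}(2\lambda_1/\delta),\qquad H=\sum_j v_j/g_j^3 .$$
The first inequality follows from $\mathcal V(g_j)\le Hg_j^3$. For the second, group the gaps dyadically, use $\sum v_j\mathcal V(g_j)^{-1/3}\le\frac32(\sum v_j)^{2/3}$ within each group, and apply Hölder's inequality.

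For example, take $k=1$ and $\lambda=(2+\delta,2,1,\dots,1)$ with $\delta\le1$. In this regime $\epsilon\asymp\Gamma^{1/3}(p^{1/3}+\delta^{-1})$. Covariance concentration followed by Davis–Kahan gives the product $\Gamma^{1/3}p^{1/3}\delta^{-1}$ instead.

## 4 Minimax lower bound

**Theorem 1 (Lower bound).** For all $\lambda,k,\Gamma,T$,
$$\mathcal R^*\ge\tfrac1{48}\min\{1,\epsilon\}.$$
The bound holds already for Gaussian observations in which every $\Sigma_t$ has spectrum $\lambda$.

The adversary tilts an eigenvector adjacent to the cut toward each direction $j$ on the other side, with a random sign. It performs this tilt between times $T-2B_j$ and $T-B_j$. Directions with different windows therefore spend the drift budget at different times.

The tilts do not commute. Composing them in order of increasing gap keeps both the drift and the KL divergence within a constant of their linearized values. Appendix B gives the proof.

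## 5 Convergence analysis

In this section we assume
$$k\lambda_k\le\mu\Big(k\lambda_{k+1}+\sum_{j>k}\lambda_j\Big), \tag{A1}$$
$$\epsilon\le\exp\big(-C_0\sqrt{\log(2\lambda_k/\delta)}\big), \tag{A2}$$
where $C_0=C_0(\mu,\kappa)$ is sufficiently large. Condition (A1) holds whenever $\lambda_{k+1}\ge\lambda_k/\mu$. In the spiked model it is the condition $p\sigma^2\gtrsim k\delta$ of [1]. We rescale so that $\mu\lambda_k=1$, which leaves $\epsilon$ unchanged.

A natural plan is to find the eigenvectors near the cut with a long window, project onto them, and separate them with a short window. However, a subspace error $\epsilon$ changes the projected covariance by about $\epsilon^2$, which can be much larger than $\delta$. We therefore have to estimate second- and higher-order terms, using windows too short to estimate their matrix factors.

### 5.1 Windows and products

Let $r=\min\{p,\,2\sum_j\lambda_j/\lambda_k\}$ and $\operatorname{rk}_*A=\min\{r,\operatorname{rk}A\}$. Then $\|\Sigma_t\|\le1$, $\operatorname{tr}\Sigma_t\le r$ and $k\le r$. For a scale $d\in[\delta/32,2]$, put
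$$M(d)=\min\big\{r,\ \#\{j:g_j\le32d\}\big\},\qquad b(d)=\min\big\{T,\lceil(M(d)/\Gamma^2)^{1/3}\rceil\big\}.$$
Let $n(d)$ be the largest power of two that is at most $\min\{T,\epsilon d/\Gamma\}$. Lemma 9 shows that
$$1\le M(d)\le C\epsilon^2d^2\,n(d)\le n(d),\qquad \Gamma n(d)\le\epsilon d. \tag{4}$$
Let $\mathcal N$ be the set of powers of two between $n(\delta/32)$ and $n(2)$. Set
$$\ell=8+\log_2(1/\delta)\ge|\mathcal N|,\qquad \eta=\epsilon^{3/5},\qquad \rho=\epsilon^{1/5}.$$

**Definition 4.** A *$(c,m)$-ladder* for a deterministic matrix $X$ is a family of random matrices $(\hat X_n)_{n\in\mathcal N}$ such that
$$\|\mathbb E\hat X_n-X\|\le c\,\Gamma n, \tag{L1}$$
$$\|A(\hat X_n-\mathbb E\hat X_n)A'\|_{L^{40}}\le c\,\|A\|\|A'\|\sqrt{(\operatorname{rk}A+\operatorname{rk}_*A')/n} \tag{L2}$$
for all deterministic $A,A'$ with $\operatorname{rk}A\le\min\{m,n\}$. We call $c$ its cost.

Adding ladders adds their costs, whether or not they are independent. Adding a known matrix, or multiplying on either side by a known contraction, preserves the cost.

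**Lemma 2 (Window concentration).** Fix a residue class of times modulo $h\le T$. Let $\hat\Sigma_n$ average $x_tx_t^\top$ over the last $n$ times in the class, or over the whole class if it is shorter. Then (L1) and (L2) hold for $X=\Sigma_T$ with $c=Ch$, for every $m$ and every integer $1\le n\le T$. Moreover,
$$\|\hat\Sigma_{n(1)}-\Sigma_T\|_{L^{40}}\le Ch\epsilon^{2/3}.$$

The next lemma shows that products can be estimated as accurately as linear terms. It pairs a short window for one factor with a long window for the other.

**Lemma 3 (Products).** Let $d\in[\delta/32,2]$, and let $G$ be a known matrix. Suppose that
$$\|X\|,\|Y\|\le\eta d,\qquad \|G\|\le1/d,\qquad \max\{m,\operatorname{rk}_*G\}\le M(d).$$
Let $\hat X,\hat Y$ be independent $(c,m)$-ladders for $X,Y$, with $c\ge1$. Put $n_*=n(d)$, $\Delta_0=\hat X_{n_*}$ and $\Delta_i=\hat X_{n_*/2^i}-\hat X_{n_*/2^{i-1}}$ for $i\ge1$. Define
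$$\hat W_n=\sum_{i=0}^{\log_2(n_*/n)}\Delta_i\,G\,\hat Y_{2^in}\quad(n\le n_*),\qquad \hat W_n=0\quad(n>n_*). \tag{5}$$
Then $\hat W$ is a $(C\ell c^2\epsilon^{1/5},m)$-ladder for $XGY$.

The proofs are in Appendices C and D.

### 5.2 The multiscale estimator

Let $d_j=\max\{\rho^j\lambda_k,\delta\}/32$, and let $J\ge1$ be the first index with $d_J=\delta/32$. Given a shift $\theta$, put $S_0=\Sigma_T-\theta I$. We maintain an unknown matrix $S_j$ congruent to $S_0$ and a known symmetric approximation $\tilde S_j$. Their difference is $X_j=S_j-\tilde S_j$.

Let $P_j$ be the spectral projector of $\tilde S_j$ for $(-d_j,d_j)$. Let $G_j$ invert $\tilde S_j$ on the range of $I-P_j$ and vanish on the range of $P_j$. Define
$$F_j=\tfrac12(I+P_j),\qquad K_j=-G_jX_jF_j,\qquad S_{j+1}=(I+K_j)^\top S_j(I+K_j).$$
This choice gives
$$K_j^\top\tilde S_j+\tilde S_jK_j=P_jX_jP_j-X_j, \tag{6}$$
so the congruence cancels the error outside the block $P_j$ to first order. Inside that block we update $\tilde S_{j+1}=\tilde S_j+U_j$, where $U_j=P_jU_jP_j$ estimates $P_jX_jP_j$. With $W_j=X_jG_jX_j$, expansion gives the exact recursion
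$$\begin{aligned}X_{j+1}&=P_jX_jP_j-U_j+N_j,\\ N_j&=F_jW_jF_j-F_jW_j-W_jF_j+F_jW_jG_jX_jF_j.\end{aligned} \tag{7}$$

**Building the ladders.** Reserve the times with $T-t$ even. Split the remaining times into $Q=3^{J+1}$ residue classes modulo $2Q$, called *batches*. One batch gives a ladder for $X_0$ by Lemma 2.

Write $G_j=\sum_dG_{j,d}$ over $d=d_j,2d_j,\ldots\le2$, where $G_{j,d}$ uses the eigenvalues of $\tilde S_j$ with modulus in $[d,2d)$. Take three independent ladders for $X_j$. Applying (5) to the first two and summing over $d$ gives a ladder for $W_j$. Combining it with the third in the same way gives one for $W_jG_jX_j$. Then (7) gives ladders for $N_j$ and $X_{j+1}$. In total, a ladder for $X_j$ uses $3^j$ batches.

**The final correction.** Write $\tilde S=\tilde S_J$. Let $\Pi^\pm_d$ and $\Pi^\pm_{<d}$ be the spectral projectors of $\pm\tilde S$ for $[d,2d)$ and $(0,d)$, respectively. Define
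$$\mathcal D_0[R]=\int_0^\infty e^{-s\tilde S}P_+(\tilde S)\,R\,P_+(-\tilde S)e^{s\tilde S}\,ds,\qquad \mathcal D[R]=\mathcal D_0[R]+\mathcal D_0[R]^\top. \tag{8}$$
In an eigenbasis, $\mathcal D$ divides each entry joining eigenvalues of opposite signs by their distance, and deletes the other entries. It is the derivative of $P_+$ at $\tilde S$.

> **Algorithm 1** (Multiscale PCA). **Input:** the stream and $\lambda,k,\Gamma,\mu,T$.
>
> 1. Compute $\tilde\Sigma=\hat\Sigma_{n(1)}$ from one batch, and set $\theta=\operatorname{mid}(\tilde\Sigma)$.
> 2. For rounds $i=1,\dots,J$:
>    - Set $\tilde S_0=\tilde\Sigma-\theta I$.
>    - For $j=0,\dots,i-1$, build a ladder $\hat X_j$ from unused batches. Let $U_j$ be the symmetric part of $P_j\hat X_{j,n(d_j)}P_j$, and set $\tilde S_{j+1}=\tilde S_j+U_j$.
>    - If $i<J$, replace $\theta$ by $\theta+\operatorname{mid}(\tilde S_i)$.
> 3. For the last round, build ladders $\hat N_0,\dots,\hat N_{J-1}$ from unused batches. For $d=d_J,2d_J,\ldots\le2$, compute $\hat\Sigma_{b(d)}$ from the reserved times and set
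> $$\hat R_d=\hat\Sigma_{b(d)}-\theta I-\tilde S+\sum_{j<J:\ d_j\ge d}\hat N_{j,n(d)}.$$
> 4. Set $\hat D=\sum_d\mathcal D_0\big[\Pi_d^+\hat R_d\Pi^-_{<2d}+\Pi^+_{<d}\hat R_d\Pi_d^-\big]$.
>
> **Output:** $P_{\le k}\big(P_+(\tilde S)+\hat D+\hat D^\top\big)$. If a step is undefined, output any rank-$k$ projector.

**Theorem 4 (Minimax rate).** Under (A1) and (A2), Algorithm 1 has risk at most $C\epsilon$. Hence
$$\epsilon/48\le\mathcal R^*\le C\epsilon .$$
The algorithm makes one pass, runs in time polynomial in $p$ and $T$, and stores $p^2\exp\big(O(\sqrt{\log(2\lambda_k/\delta)})\big)$ numbers.

The loss never exceeds one. So under (A1) alone, $\mathcal R^*$ equals $\min\{1,\epsilon\}$ within a factor $\exp\big(O(\sqrt{\log(2\lambda_k/\delta)})\big)$.

**Proof sketch.** We maintain $\|X_j\|\le\eta d_j$. The block $P_j$ has rank at most $M(d_j)$, so a ladder estimates $P_jX_jP_j$ to accuracy about $\epsilon d_j$. This is enough to pass to the next scale.

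At the end, $\tilde S$ is essentially congruent to $\Sigma_T-\theta I$ through a matrix near the identity. Spectral projectors are stable under such congruences, with only logarithmic dependence on the gap. The remaining error is then linear, and Steps 3 and 4 estimate it with the best window at each scale. Condition (A2) makes the cost of splitting into $Q$ batches negligible. Appendix E gives the full proof.

## 6 Limits of weighted PCA and of small memory

*Weighted PCA* returns a top eigenvector of $\sum_t\omega_tx_tx_t^\top$ for deterministic weights $\omega_t\ge0$ summing to one. This covers sliding windows, exponential forgetting and nonnegative kernels, tuned with full knowledge of $\lambda$ and $\Gamma$.

An *$s$-bit streaming algorithm* retains at most $s$ bits between observations. Its updates may be randomized, time-dependent and computationally unbounded.

**Theorem 5 (Separations).** Fix $\beta\in(0,1/3)$. Let $k=1$, $\mu=2$, $T\ge p^2$ and
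$$\delta=p^{-\beta},\qquad \Gamma=\sqrt\delta/p,\qquad m=\lceil p^{1-3\beta}\rceil,\qquad \lambda=(2+\delta,\underbrace{2,\dots,2}_{m-1},1,\dots,1).$$
As $p\to\infty$:

1. $\mathcal R^*\asymp p^{-\beta/6}$, and Algorithm 1 attains this rate while storing $p^{2+o(1)}$ numbers.
2. Every weighted PCA estimator has risk at least $1/4-o(1)$.
3. Every $s$-bit streaming algorithm has risk at least $1-C\big(s/p^{2-3\beta}+p^{-\beta/2}\big)$.

Parts 2 and 3 hold already for Gaussian paths with spectrum $\lambda$.

Part 3 applies to the noisy power method and Oja's algorithm at polylogarithmic precision, with any tuning. Since $\beta$ can be arbitrarily small, no memory exponent below two suffices for all spectra.

In this example, the top eigenvector can move anywhere in an $m$-dimensional cluster within $o(p)$ steps, while locating the cluster takes more than $p$ observations. Old data must supply the cluster, and recent data must select a direction inside it. That direction is not known in advance, so the algorithm has to remember the whole cluster. The proof is in Appendix F.

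## 7 Conclusion

Formula (3) gives the cost of covariance drift for general spectra. The optimality of one block size and linear memory found in [1] does not extend beyond isotropic noise.

Three limitations remain. When (A2) fails, our bounds differ by a factor subpolynomial in $\lambda_k/\delta$. The upper bound assumes (A1), and its constant depends on $\mu$. Finally, Algorithm 1 is given $\Gamma$ and the reference spectrum, and we do not address adaptation to them.

## A Technical preliminaries

Besides the Weyl and Davis–Kahan inequalities, we use Ostrowski's theorem [20, Theorem 4.5.9]. For symmetric $S$ and invertible $L$, it states that $\lambda_a(L^\top SL)=t_a\lambda_a(S)$, with $t_a$ between the extreme eigenvalues of $L^\top L$.

**Lemma 6.** Let $H$ be a centered Gaussian matrix with $m$ columns. Suppose that for every unit $a$, the covariance of $Ha$ has norm at most $\sigma^2$ and trace at most $\nu^2$. Then, for $u\ge0$,
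$$\mathbb P\big(\|H\|>2\nu+2\sigma(2\sqrt m+u)\big)\le e^{-u^2/2},$$
and so $\|H\|_{L^{40}}\le C(\nu+\sigma\sqrt m)$.

*Proof.* Gaussian concentration gives $\mathbb P(\|Ha\|>\nu+\sigma t)\le e^{-t^2/2}$. Take a union bound over a $\frac12$-net of size $5^m$. ∎

**Lemma 7.** Fix a set of times. Let $Y,Y'$ be independent matrices with independent columns $N(0,\Sigma_t)$, one for each of these times. For all deterministic $A,A'$,
$$\Big\|A\sum_t(x_tx_t^\top-\Sigma_t)A'\Big\|_{L^{40}}\le C\,\|AYY'^\top A'\|_{L^{40}} .$$

*Proof.* Index the entries $z_{t,i}$ by $a$. The two sides involve $\sum_{a,b}(z_az_b-\mathbf 1_{a=b})V_{ab}$ and $\sum_{a,b}\gamma_a\gamma'_bV_{ab}$. Here the matrices $V_{ab}$ are the same on both sides, and $\gamma,\gamma'$ are independent standard Gaussian vectors.

We use two standard facts.

- Decoupling [21, Theorem 3.1.1] replaces $z_az_b$ by $z_az'_b$ in the off-diagonal sum, for an independent copy $z'$, at the cost of a constant factor in $L^{40}$.
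- Suppose $(\zeta_a)$ are independent and centered, $(\xi_a)$ are independent and symmetric, and $\mathbb P(|\zeta_a|>t)\le K\mathbb P(|\xi_a|>t)$ for all $t>0$, with $K\ge1$. Then $\|\sum\zeta_aV_a\|_{L^{40}}\le2K\|\sum\xi_aV_a\|_{L^{40}}$, by symmetrization and [22, Lemma 4.6].

Apply the second fact conditionally twice to replace $z_az_b'$ by $C\gamma_a\gamma_b'$. Apply it once more to replace the subexponential variables $z_a^2-1$ by $C\gamma_a\gamma_a'$.

The diagonal Gaussian sum is the average of the full Gaussian sum over sign changes of the pairs $(\gamma_a,\gamma_a')$. By Jensen's inequality its $L^{40}$ norm is at most that of the full sum. The off-diagonal sum therefore has at most twice that norm. ∎

**Lemma 8 (Congruences).** Let $\tilde S$ be symmetric with all eigenvalues of modulus in $[\delta/4,2]$. For every real matrix $E$,
$$\|\mathcal D[E^\top\tilde S+\tilde SE]\|\le C\ell\|E\|.$$
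If $\|E\|\le1/20$, then also
$$\big\|P_+\big((I+E)^\top\tilde S(I+E)\big)-P_+(\tilde S)-\mathcal D[E^\top\tilde S+\tilde SE]\big\|\le C\ell\|E\|^2 .$$

*Proof.* For complex $w$ with $|w|\|E\|\le1/10$, put $L=I+wE$ and $S(w)=L^\top\tilde SL$, without complex conjugation. For real $y$,
$$S(w)-\mathrm iy=L^\top(\tilde S-\mathrm iy-\mathrm iyH)L,\qquad H=L^{-\top}L^{-1}-I,\qquad\|H\|\le\tfrac14 .$$
A Neumann series gives $\|(S(w)-\mathrm iy)^{-1}\|\le2(y^2+\delta^2/16)^{-1/2}$. Define
$$\Phi(w)=\tfrac12I+\frac1{2\pi}\int_0^\infty\big[(S(w)-\mathrm iy)^{-1}+(S(w)+\mathrm iy)^{-1}\big]\,dy .$$
The integrand equals $2S(w)(S(w)-\mathrm iy)^{-1}(S(w)+\mathrm iy)^{-1}$, so its norm is also at most $C/y^2$. Thus $\Phi$ is analytic on the disc and bounded by $C\ell$.

For real $w$ we have $\Phi(w)=P_+(S(w))$, so $\Phi'(0)=\mathcal D[E^\top\tilde S+\tilde SE]$. Cauchy's estimate bounds the $i$-th Taylor coefficient by $C\ell(10\|E\|)^i$, which proves both claims. ∎

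**Lemma 9 (Counting).** Assume (A1), (A2) and $\mu\lambda_k=1$. Define
$$e(d)=d^{-1}\big[(\Gamma M(d))^{1/3}+(M(d)/T)^{1/2}\big].$$
Then $\sum_de(d)^2\le C\epsilon^2$ along any geometric progression of ratio two in $[\delta/32,2]$. Moreover, (4) holds and $b(d)\ge M(d)$.

*Proof.* Put $s=64\mu d$. We first show that $1\le M(d)\le C\mathcal V(s)$. The lower bound holds because $g_k=\delta\le32d$.

If $32d\le\lambda_k/2$, then $\lambda_{k+1}\ge\lambda_k/2$, and each index counted by $M(d)$ has $v_j\ge\lambda_k^2/2$. Otherwise $s>1\ge\max_jg_j$, and (A1) gives
$$\mathcal V(s)\ge\lambda_k\Big(k\lambda_{k+1}+\sum_{j>k}\lambda_j\Big)\ge r/C .$$
This proves the upper bound in both cases.

Since $B$ is nondecreasing, $\mathcal V(s)/B(s)\le\sum_{g_j\le s}v_j/B_j$. Summing along the progression,
$$\sum_s\frac{\mathcal V(s)}{s^2B(s)}\le\frac43\epsilon^2 .$$
In particular $1\le C\epsilon^2B(s)$, so $B(s)>1$ when $C_0$ is large. Then $\mathcal V(s)/B(s)=\max\{\mathcal V(s)/T,(\Gamma\mathcal V(s))^{2/3}\}$, which gives the bound on $\sum_de(d)^2$.

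Finally, $e(d)\le C\epsilon$ implies $M(d)\le C\epsilon^2d^2\min\{T,\epsilon d/\Gamma\}$, which gives (4). It also gives $\Gamma M(d)\le1$ and $M(d)\le T$, whence $b(d)\ge M(d)$. ∎

## B Proof of Theorem 1: minimax lower bound

One of the index sets $\{j>k\}$ and $\{j\le k\}$ contributes at least $\epsilon^2/2$ to (3). Take the pivot index to be $k$ in the first case and $k+1$ in the second.

Relabel the pivot as $0$, and relabel the chosen set as $1,\dots,m$ moving away from the pivot. Then $\lambda_0,\dots,\lambda_m$ is monotone, $g_j=|\lambda_j-\lambda_0|$ and $v_j=\lambda_0\lambda_j$. Let $D$ be the diagonal matrix of all $p$ eigenvalues.

Let $R_j(\varphi)$ rotate $e_0$ toward $e_j$ by the angle $\varphi$. For $\varphi\in\mathbb R^m$, put
$$O_j=R_j(\varphi_j)\cdots R_1(\varphi_1),\qquad O=O_m,\qquad \Sigma(\varphi)=ODO^\top,\qquad f_j=O_{j-1}^\top e_0,$$
with $O_0=I$. The unit vector $f_j$ lies in the span of $e_0,\dots,e_{j-1}$.

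### B.1 Drift and KL divergence of the rotations

We have $O^\top\partial_jO=e_jf_j^\top-f_je_j^\top$. Therefore
$$O^\top(\partial_j\Sigma)O=e_jh_j^\top+h_je_j^\top,\qquad h_j=(D-\lambda_jI)f_j .$$
Monotonicity gives $\|h_j\|\le g_j$. Bounding $\sum_j\dot\varphi_je_jh_j^\top$ in Frobenius norm shows that, along any path,
$$\|\dot\Sigma\|^2\le4\sum_jg_j^2\dot\varphi_j^2. \tag{9}$$

Now change the sign of $\varphi_j$. After removing the common rotation $R_m\cdots R_{j+1}$, the two covariances are $\Sigma'=O_jDO_j^\top$ and $F\Sigma'F$, where $F=I-2e_je_j^\top$. Put $w=O_j^\top e_j=\cos\varphi_j\,e_j+\sin\varphi_j\,f_j$. The KL divergence between the two centered Gaussians is
$$2\big[\Sigma'_{jj}(\Sigma'^{-1})_{jj}-1\big]=2\sum_{a<b}w_a^2w_b^2\frac{(\lambda_a-\lambda_b)^2}{\lambda_a\lambda_b}\le(1-\cos^4\varphi_j)\frac{g_j^2}{v_j}\le\frac{2\varphi_j^2g_j^2}{v_j}. \tag{10}$$
The first inequality holds because $w$ is supported on eigenvalues between $\lambda_0$ and $\lambda_j$.

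### B.2 Construction of the paths

Let $\alpha=\min\{1,\epsilon^{-2}\}/32$ and $a_j^2=\alpha v_j/(g_j^2B_j)$. Then
$$\min\{1,\epsilon^2\}/64\le\|a\|^2\le1/32 .$$
For signs $\xi\in\{\pm1\}^m$ and a real lag $\tau=T-t\in[0,T-1]$, set
$$\varphi_j=\xi_ja_j\min\{1,(2-\tau/B_j)_+\}.$$

If $B_j\le\tau<T$, then $\mathcal V(g_j)\le\Gamma^2\tau^3$. Applying this to the largest such gap gives $\sum_{B_j\le\tau}v_j\le\Gamma^2\tau^3$. By (9),
$$\|\dot\Sigma\|^2\le4\alpha\sum_{j:\ \tau/2\le B_j\le\tau}\frac{v_j}{B_j^3}\le32\alpha\Gamma^2\le\Gamma^2 .$$
All these paths therefore belong to $\mathrm{Tu}(\lambda,\Gamma)$.

### B.3 Completing the proof

The angle $\varphi_j$ is nonzero at no more than $3B_j$ observation times. By (10), changing $\xi_j$ changes the law of the stream by at most $6\alpha\le3/16$ in KL divergence. By Pinsker's inequality, the total variation distance is below $1/3$. For uniform $\xi$, every estimator of $\xi_j$ thus errs with probability at least $1/3$.

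At time $T$, let $u=Oe_0$. Its coordinates are $u_0=\prod_i\cos a_i$ and $u_j=\xi_j\sin a_j\prod_{i<j}\cos a_i$. On the span of $e_0,\dots,e_m$, the target $P$ equals $uu^\top$ in the first case and $I-uu^\top$ in the second. Hence $|P_{j0}|\ge a_j/2$, and the sign of $P_{j0}$ determines $\xi_j$.

Read $\hat\xi_j$ from the sign of $\hat P_{j0}$ by the same rule, and put $Z=\sum_ja_j^2\mathbf 1\{\hat\xi_j\ne\xi_j\}\le\|a\|^2$. Then
$$\mathbb E\|\hat P-P\|\ge\mathbb E\|(\hat P-P)e_0\|\ge\frac{\mathbb E\sqrt Z}2\ge\frac{\mathbb EZ}{2\|a\|}\ge\frac{\|a\|}6\ge\frac{\min\{1,\epsilon\}}{48}.\qquad∎$$

## C Proof of Lemma 2: window concentration

The average uses $n'\in[n/(2h),n]$ observations, each with lag less than $hn$. This gives (L1).

For (L2), take $\|A\|=\|A'\|=1$. We may assume that $A$ has exactly $a=\operatorname{rk}A\le n$ rows. With $Y,Y'$ as in Lemma 7, Lemma 6 applied to $Y^\top A^\top$ gives $\|AY\|_{L^{40}}\le C\sqrt n$.

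Conditionally on $Y$, apply Lemma 6 to $A'^\top Y'Y^\top A^\top$. Since $\|\Sigma_t\|\le1$ and $\operatorname{tr}(A'^\top\Sigma_tA')\le\operatorname{rk}_*A'$, we may take $\sigma=\|AY\|$ and $\nu=\|AY\|\sqrt{\operatorname{rk}_*A'}$. Lemma 7 now bounds the left side of (L2) by
$$\frac{C\sqrt n\sqrt{a+\operatorname{rk}_*A'}}{n'}\le Ch\sqrt{\frac{a+\operatorname{rk}_*A'}n}.$$

For the last assertion, let $n=n(1)$, $Z=\hat\Sigma_n-\mathbb E\hat\Sigma_n$ and $a=\lceil\epsilon^{4/3}n\rceil$. By (4), $1\le r\le C\epsilon^2n$ and $\Gamma n\le\epsilon$. Let $\Pi$ project onto the top $\min\{a,p\}$ eigenvectors of $\Sigma_T$, and let $\Pi^\perp=I-\Pi$. Then (L2) gives $\|\Pi Z\|_{L^{40}}\le Ch\epsilon^{2/3}$.

Throughout the window, $\|\Pi^\perp\Sigma_t\Pi^\perp\|\le r/a+h\Gamma n\le Ch\epsilon^{2/3}$. Lemma 7, followed by Lemma 6 applied to $\Pi^\perp Y$, gives
$$\|\Pi^\perp Z\Pi^\perp\|_{L^{40}}\le\frac C{n'}\|\Pi^\perp Y\|_{L^{40}}^2\le C\Big(\frac r{n'}+h\epsilon^{2/3}\Big)\le Ch\epsilon^{2/3}.$$
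Finally, $\|Z\|\le2\|\Pi Z\|+\|\Pi^\perp Z\Pi^\perp\|$, and the bias is at most $h\epsilon$. ∎

## D Proof of Lemma 3: products

Suppose first that $n>n_*$. Since $n\le T$ is a power of two, we have $\Gamma n>\epsilon d$. The zero estimator then has bias $\|XGY\|\le\eta^2d\le\epsilon^{1/5}\Gamma n$.

Now let $n\le n_*$. The sum (5) has at most $\ell$ terms and uses only windows in $[n,n_*]$. From (L1) and $\Gamma n_*\le\eta d$,
$$\|\mathbb E\Delta_i\|\le3c\eta d\,2^{-i},\qquad\|\mathbb E\hat Y_{2^in}\|\le2c\eta d. \tag{11}$$

**Bounding the drift error.** Since $\sum_i\Delta_i=\hat X_n$, independence gives
$$\mathbb E\hat W_n-XGY=\sum_i(\mathbb E\Delta_i)G(\mathbb E\hat Y_{2^in}-Y)+(\mathbb E\hat X_n-X)GY .$$
In the $i$-th term, the factor $2^{-i}$ from (11) cancels the factor $2^i$ from (L1). The total is at most $C\ell c^2\eta\,\Gamma n$.

**Bounding the stochastic error.** Take $A,A'$ as in (L2), of norm one, and put $\omega=\operatorname{rk}A+\operatorname{rk}_*A'$. Write $\hat Y=\hat Y_{2^in}$, and let a circle denote centering. The centered $i$-th term of (5) is
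$$\Delta_i^\circ G\,\mathbb E\hat Y+(\mathbb E\Delta_i)G\hat Y^\circ+\Delta_i^\circ G\hat Y^\circ .$$
By (L2) and (11), each of the first two terms contributes at most $Cc^2\eta\sqrt{\omega/n}$.

For the third, condition on $\hat X$. The matrix $A\Delta_i^\circ G$ has rank at most $\operatorname{rk}A$, so two applications of (L2) give
$$\begin{aligned}\|A\Delta_i^\circ G\hat Y^\circ A'\|_{L^{40}}&\le c\sqrt{\frac\omega{2^in}}\,\|A\Delta_i^\circ G\|_{L^{40}}\\&\le c\sqrt{\frac\omega{2^in}}\cdot\frac{2c}d\sqrt{\frac{2^{i+1}M(d)}{n_*}}\le Cc^2\epsilon\sqrt{\frac\omega n}.\end{aligned}$$
The last step uses (4). Sum over $i$ and use $\epsilon\le\eta\le\epsilon^{1/5}$. ∎

## E Proof of Theorem 4: convergence of the multiscale estimator

### E.1 Instantiating the parameters

By (A2),
$$J\le1+\frac{5\log(\lambda_k/\delta)}{\log(1/\epsilon)}\le1+\frac5{C_0}\sqrt{\log(2\lambda_k/\delta)}\le1+\frac5{C_0^2}\log\frac1\epsilon,$$
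and $\ell\le C\log^2(1/\epsilon)$. Put $\Lambda=\epsilon^{-1/100}$. By taking $C_0$ large, we may assume that $CQ$, $CJ$ and $C\ell$ are at most $\Lambda$ for each fixed constant $C$ below.

The algorithm uses at most $1+\frac34 3^J+\frac32 3^J\le Q$ batches. It accesses the data only through $O(Q\ell)$ window averages, and then performs a number of matrix operations polynomial in $Q\ell$. By (4), $T\ge1/(C\epsilon^2)\ge2Q\ell$. Together with the bound on $J$, this proves the resource claims.

### E.2 One round

Let $\theta_*=\operatorname{mid}(\Sigma_T)$ and $\delta_*=\lambda_k(\Sigma_T)-\lambda_{k+1}(\Sigma_T)\ge\delta$.

**Lemma 10.** Consider round $i$ and an index $j\le i$. Condition on the batches used to compute $\theta$ and $\tilde S_0,\dots,\tilde S_j$. Suppose that
$$|\theta-\theta_*|\le d_i+\delta_*/8,\qquad\|X_{j'}\|\le\eta d_{j'}\quad\text{for all }j'\le j. \tag{12}$$
Then the following hold.

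(a) For every $a$,
$$|\lambda_a(\tilde S_j)-\lambda_a(S_0)|\le3J\eta\,|\lambda_a(S_0)|+\eta d_j,\qquad|\lambda_a(S_0)|\ge\tfrac38g_a-d_i .$$

(b) We have $\|\tilde S_j\|\le2$ and $\operatorname{rk}P_j\le M(d_j)$. For $d\ge d_j$, at most $\#\{a:g_a\le16d\}$ eigenvalues of $\tilde S_j$ have modulus below $2d$.

(c) We have $\|N_j\|\le4\eta^2d_j$. On unused batches, the construction gives a $(2\Lambda,M(d_j))$-ladder for $X_j$ and an $(\epsilon^{1/10},M(d_j))$-ladder for $N_j$.

(d) If $j<i$, then $\|X_{j+1}\|\le\eta d_{j+1}$ with conditional probability at least $1-\epsilon^2$.

*Proof.* (a) By (12), $\|K_{j'}\|\le\eta$ for $j'\le j$. Ostrowski's theorem compares the eigenvalues of $S_j$ with those of $S_0$, and Weyl's inequality compares $\tilde S_j$ with $S_j$. This gives the first bound. For the second, use $|\lambda_a(\Sigma_T)-\theta_*|=g_a(\Sigma_T)-\delta_*/2$ and $g_a(\Sigma_T)\ge\max\{g_a,\delta_*\}$.

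(b) By (12), $\|S_0\|\le1.2$, so (a) gives $\|\tilde S_j\|\le2$. If $|\lambda_a(\tilde S_j)|<2d$, then (a) gives $|\lambda_a(S_0)|\le3d$, and hence $g_a\le16d$.

At $d=d_j$ we have $16d\le\lambda_k/2$, so all the counted indices satisfy $\lambda_a\ge\lambda_k/2$. There are at most $r$ such indices. Thus $\operatorname{rk}P_j\le M(d_j)$.

(c) The norm bound follows from (7), $\|G_j\|\le1/d_j$ and $\|W_j\|\le\eta^2d_j$. Under the conditioning, the matrices being estimated are deterministic, and ladders built on disjoint unused batches are independent.

We show by induction that the ladder for $X_{j'}$ has cost at most $\Lambda+j'\epsilon^{1/10}\le2\Lambda$, for $j'\le j$. Lemma 2 with $h=2Q$ handles $j'=0$.

By (b), each $G_{j',d}$ has norm at most $1/d$ and satisfies $\operatorname{rk}_*G_{j',d}\le M(d)$. Lemma 3 therefore applies with $m=M(d_{j'})$. Summing over at most $\ell$ values of $d$ gives a ladder for $W_{j'}$ of cost at most
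$$C\ell^2\Lambda^2\epsilon^{1/5}\le\epsilon^{0.16}.$$
Since $\|W_{j'}\|\le\eta d_{j'}$, Lemma 3 applies again and gives the same cost for $W_{j'}G_{j'}X_{j'}$. By (7), the cost for $N_{j'}$ is at most $4\epsilon^{0.16}\le\epsilon^{1/10}$. Using (7) again, and $M(d_{j'+1})\le M(d_{j'})$, completes the induction.

(d) By (b), (c) and (4),
$$\|U_j-P_jX_jP_j\|_{L^{40}}\le C\Lambda\epsilon d_j .$$
By Markov's inequality, this error exceeds $\eta\rho d_j/2=\epsilon^{4/5}d_j/2$ with probability at most $\epsilon^2$. Also $\|N_j\|\le\eta\rho d_j/2$ and $d_{j+1}\ge\rho d_j$. The claim follows from (7). ∎

### E.3 Chaining the rounds

Lemma 2 gives $\|\tilde\Sigma-\Sigma_T\|_{L^{40}}\le\Lambda\epsilon^{2/3}\le\epsilon^{1/20}\eta d_0$. So with probability at least $1-\epsilon^2$, the bound $\|X_0\|\le\eta d_0$ holds in every round. On this event the initial shift is within $\eta d_0\le d_1$ of $\theta_*$.

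Suppose (12) holds at the end of round $i<J$. By Lemma 10(a) with $a=k,k+1$, the new shift differs from $\theta_*$ by at most
$$3J\eta(d_i+\delta_*)+\eta d_i\le d_{i+1}+\delta_*/8 .$$
Lemma 10(d) and a union bound now show that (12) holds for $i=j=J$ with probability at least $1-(J^2+1)\epsilon^2\ge1-\epsilon$.

The complementary event adds at most $\epsilon$ to the risk. From now on we condition on the batches of Steps 1 and 2, and assume (12) for $i=j=J$.

### E.4 Linearizing the projector

Since $|\theta-\theta_*|<\delta_*/2$, the target is $P=P_+(S_0)$. By Lemma 10, the eigenvalues of $S_0$ have modulus at least $\delta/3$. The matrix $\tilde S$ has exactly $k$ positive eigenvalues, and all its eigenvalues have modulus in $[\delta/4,2]$.

In particular $P_J=0$. One further congruence, used only in the analysis, gives
$$L^\top S_0L=\tilde S+N_J,\qquad L=(I+K_0)\cdots(I+K_J). \tag{13}$$

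The range of $I-P_j$ is spanned by eigenvectors of $\tilde S_j$ whose eigenvalues have modulus at least $d_j\ge d_{j+1}$. The update $U_j$ vanishes on this range, and by induction so do all later updates. The columns of $K_j$ lie in this range, so $\tilde SK_j=\tilde S_jK_j$.

Put $K=\sum_{j\le J}K_j$. Summing (6) and telescoping with (7) gives
$$R:=-(K^\top\tilde S+\tilde SK)=\sum_{j\le J}(X_j-P_jX_jP_j)=S_0-\tilde S+\sum_{j<J}N_j. \tag{14}$$

We have $\|N_J\|\le\eta^2\delta$. By (13) and Davis–Kahan, $P$ is within $C\eta^2$ of $P_+(L^{-\top}\tilde SL^{-1})$. The matrix $E=L^{-1}-I$ satisfies $\|E\|\le CJ\eta$ and $\|E+K\|\le CJ^2\eta^2$. Applying the second part of Lemma 8 to $E$ and the first part to $E+K$ yields
$$\|P-P_+(\tilde S)-\mathcal D[R]\|\le C\ell J^2\eta^2\le\epsilon. \tag{15}$$

### E.5 Final bound

Put
$$\mathrm{err}_d=\|\Pi^+_{<2d}(\hat R_d-R)\Pi^-_{<2d}\|.$$
By Lemma 10(b) and $k\le r$, both $\operatorname{rk}\Pi^+_{<2d}$ and $\operatorname{rk}_*\Pi^-_{<2d}$ are at most $M(d)$. By (14), the error has three sources.

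- The reserved times are independent of the batches. By Lemma 2 with $h=2$, and $b(d)\ge M(d)$, the term $\hat\Sigma_{b(d)}$ contributes at most $C\big(\Gamma b(d)+\sqrt{M(d)/b(d)}\big)\le Cd\,e(d)$.
- For $d_j\ge d$ we have $M(d)\le M(d_j)$. By Lemma 10(c) and (4), each estimated $N_j$ contributes at most $C\epsilon^{11/10}d$.
- Each omitted $N_j$ has norm at most $4\eta^2d$.

Therefore $\|\mathrm{err}_d\|_{L^{40}}\le Cd\,(e(d)+J\epsilon^{11/10})$.

The rectangles in Step 4 partition the block joining positive to negative eigenvalues. Replacing each $\hat R_d$ by $R$ in that step would thus give exactly $\mathcal D_0[R]$. By (8), $\mathcal D_0$ preserves each rectangle at scale $d$ and has norm at most $1/d$ on it.

As $d$ varies, the rectangles of the first kind have orthogonal column spaces, and those of the second kind have orthogonal row spaces. Hence
$$\|\hat D-\mathcal D_0[R]\|\le2\Big(\sum_d\mathrm{err}_d^2/d^2\Big)^{1/2}.$$
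By Lemma 9, the expectation of the right side is at most $C\epsilon+C\sqrt\ell J\epsilon^{11/10}\le C\epsilon$.

Together with (15), this shows that $\tilde P=P_+(\tilde S)+\hat D+\hat D^\top$ satisfies $\mathbb E\|\tilde P-P\|\le C\epsilon$. Weyl's inequality gives $\|P_{\le k}(\tilde P)-\tilde P\|\le\|\tilde P-P\|$, so rounding to a projector at most doubles the error. ∎

## F Proof of Theorem 5: separations

### F.1 The minimax rate

The first $m\asymp p\delta^3$ indices have gap $\delta$ and window $B_j\asymp p\delta^{2/3}$. The others have gap $1+\delta$ and window $B_j\asymp p\delta^{-1/3}$. Each group contributes order $\delta^{1/3}$ to (3), so $\epsilon\asymp p^{-\beta/6}$. Conditions (A1) and (A2) hold for large $p$, and Part 1 follows from Theorems 1 and 4.

### F.2 The hard paths

Let $W=(w_1,\dots,w_m)\in\mathbb R^{p\times m}$ have orthonormal columns, and let $i\in\{2,\dots,m\}$. Put $\tau=\lceil2p\sqrt\delta\rceil$.

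Let $u_t=e_1\in\mathbb R^m$ for $t\le T-\tau$, and then rotate $u_t$ at constant speed to $u_T=e_i$. Set
$$\Sigma_t=I_p+W(I_m+\delta u_tu_t^\top)W^\top .$$
This path has spectrum $\lambda$ and drift at most $\delta\pi/(2\tau)\le\Gamma$. Its terminal top eigenvector is $w_i$. The observations are Gaussian.

For a unit vector $\hat u$, the loss is $(1-\langle\hat u,w_i\rangle^2)^{1/2}\ge1-\langle\hat u,w_i\rangle^2$.

### F.3 Weighted PCA

Take $w_j=e_j$ and $i=2$, and regard $u_t$ as a vector in $\mathbb R^p$. Let $\hat\Sigma=\sum_t\omega_tx_tx_t^\top$ have top unit eigenvector $\hat u$. All estimates below are uniform in the weights.

Suppose first that some $\omega_t\ge40/p$. Then $\|\hat\Sigma\|\ge\omega_t\|x_t\|^2\ge36$ with probability $1-o(1)$. Since $\hat u_2^2\le\hat\Sigma_{22}/\|\hat\Sigma\|$ and $\mathbb E\hat\Sigma_{22}\le3$, the risk is at least $11/12-o(1)$.

Now suppose that all $\omega_t\le40/p$. Write $x_t=D(u_t)y_t$, where
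$$D(u)=I+\big(\sqrt{1+\delta/2}-1\big)uu^\top$$
and the $y_t$ are independent $N(0,\operatorname{diag}(2I_m,I_{p-m}))$. For $a=1,2$, define
$$\hat\Sigma^{(a)}=D(e_a)\Big(\sum_t\omega_ty_ty_t^\top\Big)D(e_a).$$
Exchanging the first two coordinates shows that $\mathbb P(\|\hat\Sigma^{(2)}\|>\|\hat\Sigma^{(1)}\|)\le\frac12$.

Let $X$ and $X'$ have columns $x_t$ and $D(e_1)y_t$, respectively, for the last $\tau$ times. They differ only in two rows, and $\mathbb E\|X-X'\|_F^2\le C\delta^2\tau$. Lemma 6 gives $\mathbb E(\|X\|+\|X'\|)^2\le Cp$. Therefore
$$\mathbb E\|\hat\Sigma-\hat\Sigma^{(1)}\|\le\frac{40}p\,\mathbb E\big[\|X-X'\|(\|X\|+\|X'\|)\big]\le C\delta\sqrt{\tau/p}=o(\delta).$$
Also $\|\hat\Sigma^{(1)}\|\ge\operatorname{tr}\hat\Sigma^{(1)}/p\ge\frac12$ with probability $1-o(1)$, by Chebyshev's inequality. Consequently, with probability $1-o(1)$,
$$\hat u^\top\hat\Sigma^{(1)}\hat u\ge\|\hat\Sigma^{(1)}\|-2\|\hat\Sigma-\hat\Sigma^{(1)}\|>(1-\delta/8)\|\hat\Sigma^{(1)}\|. \tag{16}$$

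Put $y=D(e_2)^{-1}D(e_1)\hat u$, so that $y^\top\hat\Sigma^{(2)}y=\hat u^\top\hat\Sigma^{(1)}\hat u$. If $\hat u_2^2\ge3/4$, then
$$\|y\|^2=1+\frac\delta2\hat u_1^2-\frac\delta{2+\delta}\hat u_2^2\le1-\frac\delta8 ,$$
and (16) forces $\|\hat\Sigma^{(2)}\|>\|\hat\Sigma^{(1)}\|$. Hence $\hat u_2^2<3/4$ with probability at least $\frac12-o(1)$. On that event the loss exceeds $\frac12$, which proves Part 2.

### F.4 Memory

Draw $W$ from Haar measure. By averaging over its random seed, we may assume that the algorithm is deterministic. Let $\Xi$ be its state at time $T-\tau$. The joint law of $(W,\Xi)$ does not depend on $i$.

**Step 1: simulating the end of the stream.** The last $\tau$ observations form the matrix $WH+Z$. Here $Z$ is standard Gaussian, $H$ has independent columns $N(0,I_m+\delta u_tu_t^\top)$, and both are independent of $(W,\Xi)$. By Lemma 6, $\|H\|\le\gamma:=C\sqrt{m+\tau}$ except with probability $e^{-\tau}$.

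Let $Y=\gamma W+Z'$, with $Z'$ an independent standard Gaussian matrix. Given $Y$ and any $i$, draw $H$ and a further standard Gaussian matrix $Z''$. If $\|H\|\le\gamma$, form
$$YH/\gamma+Z''(I-H^\top H/\gamma^2)^{1/2}.$$
Conditionally on $(W,\Xi,H)$, this matrix has the law of $WH+Z$.

Resume the algorithm from $\Xi$ on the simulated observations, separately for each $i$, and output a fixed vector if $\|H\|>\gamma$. This produces unit vectors $\hat w_2,\dots,\hat w_m$ from $(\Xi,Y)$ and independent randomness. Each pair $(W,\hat w_i)$ is within $e^{-\tau}$ in total variation of the corresponding pair in a true run.

**Step 2: bounding the information.** In nats,
$$I(W;\hat w_2,\dots,\hat w_m)\le I(W;\Xi,Y)\le s+\gamma^2m/2 .$$

Given the earlier columns, $w_i$ is uniform on the unit sphere of a subspace of dimension $q\ge p/2$. For a fixed unit vector $v$, the even moments of $\sqrt q\langle v,w_i\rangle$ are at most those of a standard Gaussian. So the conditional mean of $\exp(p\langle v,w_i\rangle^2/8)$ is at most $\sqrt2$. For fixed unit vectors $v_2,\dots,v_m$, it follows that
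$$\log\mathbb E\exp\Big(\frac p8\sum_{i=2}^m\langle v_i,w_i\rangle^2\Big)\le m .$$
The Donsker–Varadhan inequality now gives
$$\frac p8\sum_{i=2}^m\mathbb E\langle\hat w_i,w_i\rangle^2\le s+\frac{\gamma^2m}2+m .$$

**Step 3: combining.** Averaged over $W$ and $i$, the squared overlap achieved in a true run is at most
$$C\Big(\frac s{pm}+\frac{m+\tau}p\Big)+e^{-\tau}\le C\Big(\frac s{p^{2-3\beta}}+p^{-\beta/2}\Big).$$
The worst-case risk is at least the average risk, which proves Part 3. ∎
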